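# Kyle's Model with Hidden Liquidity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuous-time Kyle model with stochastic liquidity when the market maker is not told the level of noise trading. She could read it from the quadratic variation of the order flow, but an insider who may trade diffusively can falsify that reading. We assume that the level is constant in time and takes finitely many values, that the fundamental value has all moments, and that the public part of the volatility is independent of the noise and admits a martingale depth process. We construct an equilibrium in continuous, possibly randomized strategies, allowing off-equilibrium prices to be Dirichlet processes. In it, the volatility of the order flow equals the market maker's *estimate* of the noise volatility. All equilibria give the insider the same expected profit. If the level is random and independent of the fundamental value, this profit is strictly larger than when the level is announced, and no equilibrium strategy has finite variation.

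## 1. Introduction

In the model of Kyle (1985), an insider who knows the liquidation value $\tilde v$ of an asset hides his orders among those of noise traders, and a competitive market maker prices the total order flow $Y$. The more volatile the noise, the less she moves the price, so she needs to know this volatility. In continuous time that knowledge is usually regarded as free, since it can be read from the quadratic variation of $Y$. The reading is reliable only if the insider's own orders have no quadratic variation, and that is his choice.

He has a reason to choose otherwise. Let the horizon be $1$, let $\tilde v$ be standard normal, and let the noise be $\eta B$ for a Brownian motion $B$. Suppose the market maker measures a volatility $e$ and quotes Kyle's price $Y/e$. An insider who adds $(e-\eta)\,dB$ to his orders and steers $Y_1$ to $e\tilde v$ has expected profit
$$\eta+\tfrac e2(\tilde v^2-1).$$
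He wants the market to look busy when his news is large and quiet when it is small. We ask what equilibrium looks like when he is free to arrange this.

### 1.1. Literature review

Back (1992) treats general distributions and shows that diffusive orders are suboptimal when the noise volatility is known. Çetin and Danilova (2018) extend this conclusion to a wider class of pricing rules. Collin-Dufresne and Fos (2016) introduce stochastic noise volatility, observed by everyone. Ekren, Mostowski and Žitković (2022), henceforth EMZ, allow general distributions in that model. They admit diffusive strategies and prove them unprofitable, but their market maker observes the volatility directly. The multi-asset theory of Ekren, Nikitopoulos and Vy (2026) keeps this assumption. In Hong and Rady (2002) it is the informed traders who are uncertain about liquidity.

Noisy informed orders are known to arise from other causes. They appear under mandatory disclosure in Huddart, Hughes and Levine (2001). Kim, Choi and Lim (2026) obtain a Brownian component when market makers compete imperfectly, and it vanishes in the competitive limit. Here pricing is competitive and nothing is disclosed.

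We borrow the state $\xi$ and its clock from EMZ, and the use of transport duality from Back, Cocquemas, Ekren and Lioui (2020). When the level is known, our variational problem reduces to the one in De Meyer (2010) and Backhoff-Veraguas, Beiglböck, Huesmann and Källblad (2020). Tracking the accumulated payoff of each type of informed player is an idea from repeated games; see De Meyer (1996).

### 1.2. Our contributions

We multiply the noise volatility $\sigma$ of EMZ, in the uncorrelated case, by a level $\eta$ known only to the insider. The level takes finitely many values, and $\tilde v$ has all moments, as normal and lognormal variables do.

First, we construct an equilibrium. The price depends on $\xi$ and on a new state $\Theta$, the accumulated price volatility. A nonlinear degenerate equation replaces the heat equation. The insider trades so that the volatility of the order flow is $\sigma_t$ times the market maker's current estimate of $\eta$.

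Second, we compute the expected profit in every equilibrium. When $\eta$ is random and independent of $\tilde v$, hiding it strictly benefits the insider, by a factor that has no universal bound. In that case every equilibrium strategy has infinite variation with positive probability. The usual restriction to absolutely continuous strategies therefore excludes every equilibrium strategy of this model.

Two tools let us avoid classical regularity. One is an Itô formula for convex solutions of the equation, valid even on their kinks. The other is an entropy bound for martingales whose volatility is itself a martingale.

### 1.3. Organization of the paper

Section 2 describes the model, builds the equilibrium and states the results. Section 3 gives examples. The proofs of the results of Section 2 are in Section 4.

## 2. Problem setup and the main results

### 2.1. The probabilistic setup

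All filtrations are augmented to satisfy the usual conditions. We write $\mathsf N$ for a standard normal variable and $f^c$ for the convex conjugate of $f$. A locally bounded function on $\mathbb R$ is **moderate** if it is $O(e^{\varepsilon x^2})$ for every $\varepsilon>0$.

Fix $T>0$. For continuous processes on $[0,T)$, the bracket is the locally uniform limit in probability
$$[P,X]_t=\lim_{\varepsilon\to0}\frac1\varepsilon\int_0^t(P_{u+\varepsilon}-P_u)(X_{u+\varepsilon}-X_u)\,du .$$
A **Dirichlet process** is the sum of a continuous local martingale and a continuous adapted process with zero quadratic variation. Continuous semimartingales are examples. The bracket of two Dirichlet processes exists and equals that of their martingale parts (Russo and Vallois, 2007). By its definition, it does not depend on the filtration.

### 2.2. The model

The data are the joint law $\pi$ of $(\tilde v,\eta)$ and a positive continuous process $\sigma$, given as an adapted functional of a Brownian motion $W$.

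**Definition 2.1.** A **strategy** consists of a filtration $\mathcal F$ on some probability space, together with

- a two-dimensional $\mathcal F$-Brownian motion $(B,W)$;
- an $\mathcal F_0$-measurable pair $(\tilde v,\eta)$ with law $\pi$;
- a continuous semimartingale $X$ on $[0,T]$ with $X_0=0$ and absolutely continuous $[X]$.

The noise demand and the total order flow are
$$Z_t=\eta\int_0^t\sigma_u\,dB_u,\qquad Y=X+Z.$$
The market maker's filtration $\mathcal F^m$ is generated by $(Y,W)$.

The freedom in the choice of $\mathcal F$ allows the insider to randomize.

**Definition 2.2.** A **pricing rule** is a progressively measurable functional $\mathbf P$ on path space such that $P=\mathbf P(Y,W)$ is a Dirichlet process on $[0,T)$ for every strategy. The insider's wealth is
$$\Pi_t=\int_0^t(\tilde v-P_u)\,dX_u-[P,X]_t,\qquad \Pi_T=\liminf_{t\to T}\Pi_t .$$
A strategy is **admissible** if $\Pi$ is bounded below by an integrable random variable.

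**Definition 2.3.** A pair $(\mathbf P,X)$ is an **equilibrium** if $X$ is admissible and maximizes $\mathbb E[\Pi_T]$ among admissible strategies, and $P_t=\mathbb E[\tilde v\mid\mathcal F^m_t]$ for $t<T$.

The wealth formula is that of Back (1992). We allow Dirichlet prices because we do not know whether our rule produces a semimartingale after every deviation.

### 2.3. Regularity assumptions

**Assumption 2.1.**

1. $\tilde v$ is not constant and has moments of all orders.
2. The support $\mathcal E$ of $\eta$ is a finite subset of $(0,\infty)$, with extremes $\underline\eta\le\overline\eta$.
3. There is a strictly positive $\mathcal F^W$-martingale $M$ on $[0,T]$ with $\mathbb E[\sup_tM_t]<\infty$ and $\int_0^T\sigma_t^2M_t^{-2}\,dt=1$.

We put
$$\kappa=\sigma/M,\qquad A_t=\int_0^t\kappa_u^2\,du,\qquad r_t=\sqrt{1-A_t}.$$

**Remark 2.1.** For constant $\sigma$, take $M=\sigma\sqrt T$. More generally, let $\sigma$ be the product of the stochastic exponential of a BMO martingale and a continuous adapted process that is bounded, is bounded away from zero, and has a Hölder seminorm with all exponential moments. Proposition 2.1 of EMZ then gives (3). In their notation $M=1/\lambda$ and $A=1-\Sigma$. Their $M$ is a multiple of the stochastic exponential of a BMO martingale, so its maximum is integrable.

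### 2.4. Building blocks of the equilibrium

Assumption 2.1 is in force from now on.

#### 2.4.1. Plans and the value $V$

A **plan** consists of a filtration $(\mathcal G_u)_{u\in[0,1]}$, a $\mathcal G$-Brownian motion $\beta$, and an $\mathcal E$-valued random variable $\eta$. Here $\eta$ may have any law and need not be $\mathcal G_1$-measurable. We set
$$s_u=\mathbb E[\eta\mid\mathcal G_u],\qquad \zeta_u=\int_0^us\,d\beta .$$
One may think of $\mathcal G$ as what the insider lets the market learn. Define
$$V=\sup\mathbb E[v\zeta_1],\tag{2.1}$$
where the supremum is over plans and random variables $v$ with $(v,\eta)\sim\pi$. A maximizer, including its $v$, is an **optimal plan**.

**Proposition 2.1.** An optimal plan exists. Moreover, there are moderate convex functions $g_e$, $e\in\mathcal E$, such that
$$\mathbb E[g_\eta(\zeta_1)]\le0\ \text{ for every plan},\qquad \int g_e^c(v)\,\pi(dv,de)=V.\tag{2.2}$$

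We fix any such family.

#### 2.4.2. The functions $R$ and $\Gamma$

For $x=(r,\xi,\vartheta)\in\mathbb R^3$, let
$$R(x)=\sup_{\text{plans}}\mathbb E\big[g_\eta(\xi+r\zeta_1)+\eta\vartheta\big].\tag{2.3}$$

**Proposition 2.2.** The function $R$ is finite and convex, $R(1,0,0)=0$, and $R(x)\ge g_e(\xi)+e\vartheta$ for all $e\in\mathcal E$. On $\{0<r<2\}$ the following hold.

1. Every subgradient $q=(q_r,q_\xi,q_\vartheta)$ has $q_r>0$ and $q_\vartheta\in[\underline\eta,\overline\eta]$.
2. $R_\xi$ exists, is continuous, and is locally Lipschitz in $\xi$. The quantities $q_r$, $|R_\xi|$ and $rR_{\xi\xi}$ are bounded by a moderate function of $\xi$.
3. Almost everywhere,
$$R_r=r\,R_\vartheta^2\,R_{\xi\xi}.\tag{2.4}$$

For $q\in\partial R(x)$ write $\ell(q)=q_r/(rq_\vartheta^2)$. Let $q^+(x)$ be the subgradient with the largest $q_\vartheta$, ties being broken by the largest $q_r$. Then
$$\Gamma(x)=\ell(q^+(x))$$
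is a Borel version of $R_{\xi\xi}$, defined at every point with $0<r<2$.

#### 2.4.3. The states and the pricing rule $\mathbf P^*$

Given an order flow $Y$, define
$$\xi_t=\int_0^t\frac{dY_u}{M_u}+[Y,1/M]_t,\qquad a_t=\Big(\frac{d[\xi]_t}{dt}\Big)^{1/2},$$
so that $dY=M\,d\xi+d[M,\xi]$. The second state and the price are
$$\Theta_t=\int_0^t\Gamma(r_u,\xi_u,\Theta_u)\,a_u\kappa_u\,du,\qquad \mathbf P^*(Y,W)_t=R_\xi(r_t,\xi_t,\Theta_t).\tag{2.5}$$
We abbreviate $x_t=(r_t,\xi_t,\Theta_t)$ and $\Gamma_t=\Gamma(x_t)$.

**Proposition 2.3.** The equation for $\Theta$ has a solution on $[0,T)$ that is a progressively measurable functional of $(Y,W)$. For every strategy, $\mathbf P^*(Y,W)-\int\Gamma\,d\xi$ has zero quadratic variation. In particular, $\mathbf P^*$ is a pricing rule.

We always use the solution constructed in Section 4.3.

#### 2.4.4. The strategy $X^*$

Fix an optimal plan and let $\mathcal H_u=\mathcal G_u\vee\sigma(v,\eta)$.

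**Proposition 2.4.** We have $\beta=b+\int_0^\cdot\alpha_u\,du$, where $b$ is an $\mathcal H$-Brownian motion and $\int_0^1|\alpha_u|\,du\in L^2$.

Adjoin an independent Brownian motion $W$ and put $\tilde v=v$. Set
$$\mathcal F_t=(\mathcal H\vee\mathcal F^W_T)_{A_t}\cap(\mathcal H_1\vee\mathcal F^W_t),\qquad B_t=\int_0^t\kappa_u^{-1}\,db_{A_u}.$$
Then $B$ is a Brownian motion in the first of the two intersected filtrations, and $W$ is one in the second. They are independent and $\mathcal F$-adapted, so $(B,W)$ is an $\mathcal F$-Brownian motion. With $s^*_t=s_{A_t}$, define
$$X^*_t=\int_0^t(s_u^*-\eta)\sigma_u\,dB_u+\int_0^ts_u^*\sigma_u\kappa_u\alpha_{A_u}\,du.\tag{2.6}$$
The resulting order flow is $Y^*=\int M\,d\zeta_A$, and its first state is $\xi^*=\zeta_A$.

### 2.5. The main theorems and some properties of the equilibrium

**Theorem 2.1.** Under Assumption 2.1, $(\mathbf P^*,X^*)$ is an equilibrium. It has the following properties.

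1. Given $(\tilde v,\eta)$, the insider's expected profit is $M_0\,g^c_\eta(\tilde v)$. The price $P^*_t$ tends to $\tilde v$ as $t\to T$.
2. We have $s_t^*=\mathbb E[\eta\mid\mathcal F_t^m]$. For an $\mathcal F^m$-Brownian motion $\hat B$,
$$dY_t^*=s^*_t\sigma_t\,d\hat B_t,\qquad d[X^*]_t=(s_t^*-\eta)^2\sigma_t^2\,dt.$$
3. There is a positive $\mathcal F^m$-martingale $N^*$ on $[0,T)$ such that
$$dP_t^*=\Lambda_t\,dY_t^*,\qquad \Lambda_t=\frac{N_t^*}{M_t(s_t^*)^2}.$$
The market depth satisfies $\mathbb E[1/\Lambda_{t'}\mid\mathcal F_t^m]\ge1/\Lambda_t$ for $t\le t'<T$.

Let $h$ be the nondecreasing function for which $h(\mathsf N)$ has the law of $\tilde v$, and put
$$V_0=\mathbb E[\eta]\;\mathbb E[\mathsf N\,h(\mathsf N)].$$
If $\eta$ is independent of $\tilde v$ and is announced at time $0$, the insider's expected profit is $M_0V_0$, as in EMZ.

**Theorem 2.2.** Under Assumption 2.1, the insider's expected profit is $M_0V$ in every equilibrium. If $\eta$ is nonconstant and independent of $\tilde v$, then $V>V_0$, and every equilibrium strategy satisfies
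$$\mathbb P\big([X]_t>0\text{ for all }t>0\big)>0 .$$

**Remark 2.2.**

1. The insider amplifies the noise when the market overestimates it and absorbs noise when the market underestimates it. Since $d[P^*,X^*]=\Lambda s^*(s^*-\eta)\sigma^2dt$, he pays in the first case and is paid in the second. The two cancel on average.
2. If $\eta$ is constant, then $R(x)=\mathbb E[g_\eta(\xi+r\eta\mathsf N)]+\eta\vartheta$. The state $\Theta$ drops out of the price and we recover the uncorrelated case of EMZ.
3. We do not prove that the equilibrium is unique. Strategies with jumps and hidden levels that change over time are not covered.

## 3. Examples

### 3.1. Normal beliefs

Let $\tilde v$ be standard normal, and let $\eta$ be independent of it and nonconstant. Then
$$\mathbb E[\eta]<V<\mathbb E[\eta^2]^{1/2}.$$
The first inequality is Theorem 2.2. For the second, Cauchy–Schwarz gives $V^2\le\mathbb E\int_0^1s_u^2\,du\le\mathbb E[\eta^2]$. Equality would force $s\equiv\eta$, and hence $V\le V_0$.

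The equilibrium is not linear in the state, although the prior is normal. Suppose $P^*=c\,\xi^*$ for a constant $c$. By Lemma 4.5 below, both $s$ and $s^2$ are martingales, so $s\equiv s_0$ and $\tilde v=cs_0\beta_1$. This variable is normal only if $s_0$ is constant, which again gives $V\le V_0$.

### 3.2. The gain has no universal bound

Fix the law $\nu$ of $\tilde v$. We show that $V/V_0$ is unbounded over independent two-valued levels.

Choose $f$ with $|f|\le1$, $\int f\,d\nu=0$ and $\gamma=\int vf(v)\,\nu(dv)>0$. Let $\mathcal G$ be generated by $\beta$, and let $\tau=1\wedge\inf\{u:|\beta_u|=1/(2n)\}$. Given $\beta$, draw $v$ from $(1+n\beta_\tau f)\,d\nu$. Then $v\sim\nu$ and $\mathbb E[v\mid\mathcal G_u]=\mathbb E[v]+n\gamma\beta_{u\wedge\tau}$.

Given $(\beta,v)$, let an event $F$ occur with probability $\mathbf 1_{\{\tau=1\}}/(2+2n\beta_\tau f(v))$. It is independent of $v$ and has positive probability. For $\eta=\mathbb P(F)+\mathbf 1_F$ we get
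$$V\ge n\gamma\,\mathbb E[\eta\tau]\ge n\gamma\,\mathbb P(F),\qquad V_0=2\,\mathbb P(F)\,\mathbb E[\mathsf Nh(\mathsf N)].$$
The ratio tends to infinity with $n$.

### 3.3. A level that would give away the value

Let $T=\sigma=1$. Let $(\tilde v,\eta)$ equal $(1,\eta_1)$ with probability $p\in(0,1)$ and $(0,\eta_0)$ otherwise, where $\Delta=\eta_1-\eta_0\ne0$. An insider with a strategy of finite variation would lose his advantage immediately.

Write $V(p)$ for the value, which is concave in $p$. Replacing $g_{\eta_i}(x)$ by its affine minorant $ix-g^c_{\eta_i}(i)$ preserves (2.2). For some constants $c,c'$ we then have
$$R=rF\Big(\frac{\xi+\Delta\vartheta+c}r\Big)+\eta_0\vartheta+c',\qquad F(z)=\max_{0\le y\le1}\{V(y)+yz\}.$$
Equation (2.4) reads $F-zF'=(\eta_0+\Delta F')^2F''$. Taking Legendre transforms gives
$$V(p)V''(p)=-(\eta_0+\Delta p)^2,\qquad V(0)=V(1)=0.$$
The equilibrium is
$$dP^*_t=\frac{V(P^*_t)\,dY_t^*}{(\eta_0+\Delta P_t^*)^2\sqrt{1-t}},\qquad dX^*_t=(\tilde v-P^*_t)\Big(\frac{V(P^*_t)\,dt}{P^*_t(1-P^*_t)\sqrt{1-t}}-\Delta\,dB_t\Big).$$
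The drift comes from Girsanov's theorem, with densities $P^*/p$ and $(1-P^*)/(1-p)$ for the two values of $\tilde v$.

## 4. Proofs

### 4.1. Proof of Proposition 2.1

In every plan, $\zeta$ is a time-changed Brownian motion with $\underline\eta^2\le[\zeta]_1\le\overline\eta^2$. Hence $\sup_u|\zeta_u|$ has Gaussian tails, uniformly over plans. By optional sampling,
$$\mathbb E f(\underline\eta\mathsf N)\le\mathbb Ef(\zeta_1)\quad\text{for convex }f.\tag{4.1}$$

**Lemma 4.1.** The laws of $(\beta,\zeta,s,\eta)$ on $C[0,1]^2\times L^2[0,1]\times\mathcal E$ form a convex, weakly compact set.

*Proof.* Choosing between two plans with a coin known at time $0$ gives a plan. This proves convexity.

The laws of $\zeta$ are tight because $s$ is bounded. Orthogonality of martingale increments gives $\mathbb E\int_0^{1-\delta}(s_{u+\delta}-s_u)^2du\le\overline\eta^2\delta$. This bounds the expected squared $H^{1/4}$ norm of $s$, so its laws are tight in $L^2$.

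At a limit point, let $\mathcal G$ be generated by $(\beta,\zeta,\int_0^\cdot s)$. By uniform integrability, the processes
$$\beta,\quad\zeta,\quad\beta_u^2-u,\quad\beta\zeta-\textstyle\int s,\quad\zeta^2-\int s^2$$
remain martingales, and $\mathbb E[\int_u^{u'}(s-\eta)\mid\mathcal G_u]=0$ for $u<u'$. Thus $\beta$ is a Brownian motion, $\zeta=\int s\,d\beta$, and $s_u=\mathbb E[\eta\mid\mathcal G_u]$ for almost every $u$. ∎

*Duality.* Let $m$ range over the laws of $(\zeta_1,\eta)$. Let $g$ range over families of convex functions with $g_e(x)-x^2/2$ bounded. Consider
$$J(m,g)=\int g\,dm+\int g^c\,d\pi .$$
Adding constants to the $g_e$ shows that $\inf_gJ=-\infty$ unless $m$ and $\pi$ give $\eta$ the same law. If they do, Kantorovich duality for each $e$ identifies $\inf_gJ$ with the largest value of $\mathbb E[v\zeta_1]$ over couplings.

The function $J$ is affine and continuous in $m$, on a compact convex set, and convex in $g$. The minimax theorem of Fan (1953) gives
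$$V=\max_m\inf_gJ=\inf_g\max_mJ.$$
In particular, an optimal plan exists.

Take a minimizing sequence $g^n$, normalized by $\max_m\int g^n\,dm=0$. Plans with constant $\eta=e$ give $\mathbb E g^n_e(e\mathsf N)\le0$. Hence $g^n_e(0)\le0$ and $(g_e^n)^c\ge0$. Since $\int(g^n)^c\,d\pi\to V$, Fenchel's inequality yields
$$g_e^n(x)\ge x\,\mathbb E[\tilde v\mid\eta=e]-C.$$
Convex functions with a common affine minorant and Gaussian integrals bounded above are locally uniformly bounded. So a subsequence converges locally uniformly to some $g$, with $g^c\ge0$. Fatou's lemma gives the first part of (2.2), and also $\int g^c\,d\pi\le V$.

For an optimal plan,
$$V=\mathbb E[v\zeta_1]\le\mathbb Eg_\eta(\zeta_1)+\mathbb Eg_\eta^c(v)\le V.$$
This proves (2.2). It also shows, for any family satisfying (2.2) and any optimal plan, that
$$v\in\partial g_\eta(\zeta_1),\qquad \mathbb Eg_\eta(\zeta_1)=0.\tag{4.2}$$

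*Growth.* Take an optimal plan and let $p_u=\mathbb E[v\mid\mathcal G_u]$. Fix $e$, a point $y$ with $g_e^c(y)<\infty$, and an event $F$. Replace $(v,\eta)$ by $(y,e)$ on the intersection of $F$ with an independent event of probability $\delta$, keeping $\mathcal G$ and $\beta$.

For the new plan, $\mathbb E[v\zeta_1-g^c_\eta(v)]$ is a polynomial in $\delta$. It is nonpositive by (2.2) and vanishes at $\delta=0$. Its derivative there is
$$\mathbb E\Big[\mathbf 1_F\big(y\zeta_1-g_e^c(y)-g_\eta(\zeta_1)+(e-\eta)[p,\beta]_1\big)\Big]\le0 .$$
Now $F$ and $y$ are arbitrary, and $g_\eta(\zeta_1)\le v\zeta_1$. Therefore
$$g_e(\zeta_1)\le v\zeta_1+\overline\eta\,[p]_1^{1/2}.$$
The right side has all moments, by the Burkholder–Davis–Gundy inequality. By (4.1), so does $g_e^+(\underline\eta\mathsf N)$. The convex function $(g_e^+)^k$ is at most its average over $[x-1,x+1]$, and so is at most $C_k\exp((|x|+1)^2/(2\underline\eta^2))$. Since $k$ is arbitrary, $g_e$ is moderate. ∎

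### 4.2. Proof of Proposition 2.2

Each expectation in (2.3) is convex in $x$, and the derivatives of the $g_e$ are moderate. This gives finiteness, convexity, the range of $q_\vartheta$, and moderate bounds on $|q_r|$ and $|q_\xi|$ that are uniform in $\vartheta$. The equality $R(1,0,0)=0$ follows from (2.2) and (4.2). The lower bound on $R$ follows from constant plans and Jensen's inequality.

By Lemma 4.1, the supremum in (2.3) is attained, and maximizing laws can be chosen measurably in $x$. For a maximizer, with $v=g'_\eta(\xi+r\zeta_1)$ the right derivative,
$$\big(\mathbb E[v\zeta_1],\,\mathbb E[v],\,\mathbb E[\eta]\big)\in\partial R(x).\tag{4.3}$$
A plan conditioned on an event of $\mathcal G_u$, restarted at $u$ and rescaled is again a plan. Hence for $u<1$, almost surely and for all $x$,
$$\mathbb E\Big[g_\eta\Big(\xi+r\,\frac{\zeta_1-\zeta_u}{\sqrt{1-u}}\Big)+\eta\vartheta\;\Big|\;\mathcal G_u\Big]\le R(x).\tag{4.4}$$

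Plans can also be concatenated. Fix $c>0$ and $u\in(0,1)$, and put $r'=r\sqrt{1-u}$. Run $\beta$ in its own filtration until time $u$. On $\{\beta_u=z\}$, continue with a rescaled maximizer at $(r',\xi+rcz,\vartheta)$. Let $p(z)$ and $e(z)$ be the last two entries of (4.3) for that maximizer. Before time $u$, $s$ is the martingale closed by $e(\beta_u)$. Convexity of $g$ gives
$$R(x)\ge\mathbb ER(r',\xi+rc\beta_u,\vartheta)+r\,\mathbb E\Big[p(\beta_u)\int_0^u(s-c)\,d\beta\Big].\tag{4.5}$$

*Regularity in $\xi$.* The function $p$ is nondecreasing, so the integrand in the martingale representation of $p(\beta_u)$ is nonnegative. For $c=\underline\eta$ we may therefore drop the last term of (4.5). Fix $r'$, subtract $R(r',\xi,\vartheta)$, divide by $u$ and let $u\to0$. The bound on $q_r$ shows that the distribution $r'R_{\xi\xi}(r',\cdot,\vartheta)$ is bounded by a moderate function.

Letting $u\to1$ instead gives $R(x)\ge\mathbb ER(0,\xi+r\underline\eta\mathsf N,\vartheta)$. The function $R(0,\cdot,\vartheta)$ is not affine. Otherwise all the $g_e$ would be affine with a common slope, and $v$ would be constant by (4.2). Thus $R(x)>R(0,\xi,\vartheta)$, which implies $q_r>0$.

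If $|f''|\le C$ on $[\xi,\xi+\delta]$, then
$$|f'(\xi)|\le\delta^{-1}|f(\xi+\delta)-f(\xi)|+C\delta.\tag{4.6}$$
Apply this to $f=R(r,\cdot,\vartheta)-R(r',\cdot,\vartheta')$ and optimize in $\delta$. On compact subsets of $\{0<r<2\}$ we obtain
$$|R_\xi(x)-R_\xi(x')|\le C\big(|\xi-\xi'|+|r-r'|^{1/2}+|\vartheta-\vartheta'|^{1/2}\big).\tag{4.7}$$

*The equation.* By Alexandrov's theorem, $R$ has a second-order expansion at almost every $x$. At such a point take $c=R_\vartheta(x)$ in (4.5), and let $u\to0$. Then $e(\beta_u)\to c$ in $L^2$ and $\operatorname{Var}p(\beta_u)=O(u)$, so the last term is $o(u)$. Expanding the other term, with the bounds above for dominated convergence, gives $R_r\ge rc^2R_{\xi\xi}$.

Conversely, take a maximizer at $x$. Conditioned on any event of $\mathcal G_0$ it remains a maximizer, so (4.3) gives $s_0=c$. Hence $\zeta_u=c\beta_u+o(\sqrt u)$ in $L^2$. By (4.4), $R(x)\le\mathbb ER(r',\xi+r\zeta_u,\vartheta)$. The same expansion gives the opposite inequality. ∎

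### 4.3. Proof of Proposition 2.3

In this subsection $\xi$ may be any continuous semimartingale with $\xi_0=0$ and $d[\xi]=a^2dt$. Likewise, $\kappa$ may be any positive continuous adapted process with $\int_0^T\kappa^2=1$.

We use two facts from convex analysis (Rockafellar, 1970, §24). If $x_n\to x$, then subgradients at $x_n$ cluster in $\partial R(x)$. If also $(x_n-x)/|x_n-x|\to w$, the cluster points maximize $q\cdot w$ over $\partial R(x)$.

**Lemma 4.2.** Let $\Theta$ be any adapted, locally absolutely continuous process on $[0,T)$. Put $x_t=(r_t,\xi_t,\Theta_t)$ and $P_t=R_\xi(x_t)$. The following hold almost surely.

1. For almost every $t$, the number $D_t=q_r\dot r_t+q_\vartheta\dot\Theta_t$ is the same for all $q\in\partial R(x_t)$.
2. $dR(x_t)=P_t\,d\xi_t+(D_t+\frac12\Gamma_ta_t^2)\,dt$.
3. For almost every $t$ with $a_t>0$, the function $\Gamma(r_t,\xi_t,\cdot)$ is continuous at $\Theta_t$.
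4. $P-\int\Gamma\,d\xi$ has zero quadratic variation.

*Proof.* (1) Fix a path. Let $\overline q_t$ and $\underline q_t$ be measurable maximizers and minimizers of $q_r\dot r_t+q_\vartheta\dot\Theta_t$ over $\partial R(x_t)$. Suppose the two values differ by at least $2\varepsilon$ on a set $F$ of positive measure.

By the theorems of Lusin and Egorov, we may take $F$ compact, with $\underline q$ continuous, $(\dot r,\dot\Theta)$ bounded, and the difference quotients of $(r,\Theta)$ uniformly convergent on $F$. We may also make its diameter small. For $t<t'$ in $F$, monotonicity of $\partial R$ then gives
$$0\le(\underline q_{t'}-\overline q_t)\cdot(x_{t'}-x_t)\le-\varepsilon(t'-t)+(P_{t'}-P_t)(\xi_{t'}-\xi_t).$$
With (4.7), this implies $|\xi_{t'}-\xi_t|\ge c\sqrt{t'-t}$ for some $c>0$.

The set $F$ contains $n$ points at mutual distances at least $|F|/n$. So $\xi(F)$ has diameter at least $c(n-1)\sqrt{|F|/n}$ for every $n$. This contradicts the boundedness of $\xi$ on $F$.

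(2) and (3). Since $\dot r_t<0$ and $q_\xi=P_t$, part (1) shows that $\partial R(x_t)$ is, for almost every $t$, a possibly degenerate segment parametrized by $q_\vartheta$. Call its endpoints $q^-_t$ and $q^+_t$.

Let $m_n$ be smooth probability densities on $\mathbb R^3$ whose supports shrink to $\{0\}$. Put $R^n(x)=\int R(x+z)m_n(z)\,dz$. Itô's formula for $R^n$, part (1) and dominated convergence give
$$\frac12\int_0^tR^n_{\xi\xi}(x_u)a_u^2\,du\longrightarrow R(x_t)-R(x_0)-\int_0^tP\,d\xi-\int_0^tD\,du\tag{4.8}$$
in probability. The limit does not depend on the sequence $m_n$.

Let $m_n$ be supported within distance $n^{-2}$ of $(0,0,\pm1/n)$. The gradients of $R$ on $x_u+\operatorname{supp}m_n$ converge to $q_u^\pm$. By (2.4), $R^n_{\xi\xi}(x_u)\to\ell(q_u^\pm)$. The plus sign proves (2). Comparing the two signs gives
$$\ell(q_t^-)=\ell(q_t^+)=\Gamma_t\quad\text{for a.e. }t\text{ with }a_t>0 .$$
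Since $q^+(r_t,\xi_t,\vartheta)\to q_t^\pm$ as $\vartheta\to\Theta_t\pm$, (3) follows.

(4) At the times just described, $q_r-r_t\Gamma_tq_\vartheta^2$ is concave on the segment and vanishes at its ends. Hence $\ell\ge\Gamma_t$ on all of $\partial R(x_t)$. By (2.4) and the continuity of $R_\xi$, the quotients
$$\Gamma_t^z=\frac{R_\xi(r_t,\xi_t+z,\Theta_t)-P_t}z$$
satisfy $\liminf_{z\to0}\Gamma_t^z\ge\Gamma_t$.

Apply (4.8) to the uniform law on the segment from $0$ to $(0,z,0)$, mollified at scale $|z|^3$. By (4.7), the mollification error tends to zero. Thus $\int_0^t\Gamma^za^2\to\int_0^t\Gamma a^2$ in probability. Together with the lower bound, this gives
$$\int_0^t|\Gamma_u^z-\Gamma_u|\,a_u^2\,du\to0\quad\text{in probability as }z\to0.\tag{4.9}$$

Now localize so that $1/r$, $\xi$, $[\xi]$, and the variations of $\Theta$ and of the drift of $\xi$ are bounded. Convergence below refers to the measure $du\otimes\mathbb P$. Put $w_\varepsilon=(\xi_{u+\varepsilon}-\xi_u)/\sqrt\varepsilon$.

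Write the martingale part of $\xi$ as $\int a\,d\tilde b$, for a Brownian motion $\tilde b$ on an extension of the space. Continuity of translations in $L^2$ shows that
$$w_\varepsilon-a_u\frac{\tilde b_{u+\varepsilon}-\tilde b_u}{\sqrt\varepsilon}\quad\text{and}\quad\frac1{\sqrt\varepsilon}\int_u^{u+\varepsilon}\Gamma\,d\xi-\Gamma_uw_\varepsilon$$
tend to zero in $L^2$. In particular, $w_\varepsilon^2$ is uniformly integrable and $w_\varepsilon\to0$ on $\{a=0\}$.

By (4.7), the squares of $(P_{u+\varepsilon}-P_u)/\sqrt\varepsilon-\Gamma_uw_\varepsilon$ are uniformly integrable. It remains to show that this quantity tends to zero in measure. It equals
$$w_\varepsilon\big(\Gamma_u^{w_\varepsilon\sqrt\varepsilon}-\Gamma_u\big)+\frac{f_\varepsilon'(\xi_{u+\varepsilon})}{\sqrt\varepsilon},\qquad f_\varepsilon=R(r_{u+\varepsilon},\cdot,\Theta_{u+\varepsilon})-R(r_u,\cdot,\Theta_u).$$

The functions $w\mapsto w(\Gamma_u^{w\sqrt\varepsilon}-\Gamma_u)$ vanish at zero and are uniformly Lipschitz on bounded sets. By (4.9), they tend to zero in measure on $\{a>0\}$ for each $w$, and hence locally uniformly in $w$. So the first term tends to zero.

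By (1) and the mean value theorem for convex functions, $f_\varepsilon(y)=D_u\varepsilon+o(\varepsilon)$ as $(\varepsilon,y)\to(0,\xi_u)$, for almost every $u$. Use (4.6) with $\delta=c\sqrt\varepsilon$ and then let $c\to0$. The second term tends to zero as well. ∎

To solve (2.5), set
$$\Gamma^{(n)}(r,\xi,\vartheta)=\sup_{\vartheta'\in\mathbb Q}\big\{\Gamma(r,\xi,\vartheta')-n|\vartheta-\vartheta'|\big\}.$$
These functions are Borel, nonnegative, Lipschitz in $\vartheta$ and nonincreasing in $n$. They are locally bounded in $(r,\xi)$, uniformly in $n$ and $\vartheta$. The solutions of
$$\dot\Theta^n=\Gamma^{(n)}(r,\xi,\Theta^n)\,a\kappa,\qquad\Theta_0^n=0,$$
therefore decrease to a locally absolutely continuous process $\Theta$. By Lemma 4.2(3), $\Gamma^{(n)}(r_t,\xi_t,\Theta_t^n)\to\Gamma(x_t)$ for almost every $t$ with $a_t>0$. Hence $\Theta$ solves (2.5).

Stochastic integrals of continuous integrands have pathwise versions that do not depend on the probability measure (Karandikar, 1995). So $\xi$, $a$, $\Theta^n$ and $\Theta$ are progressively measurable functionals of $(Y,W)$. Lemma 4.2(4) completes the proof. ∎

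### 4.4. Proof of Proposition 2.4

Write $\operatorname{Ent}(m)=\int f\log f$ if $m$ has density $f$, and $+\infty$ otherwise. This functional is lower semicontinuous for the Wasserstein distance $\mathcal W_2$. For laws with second moments, the regularizing estimate for the heat flow (Ambrosio, Gigli and Savaré, 2008, Chapters 4 and 11) states that
$$\operatorname{Ent}\big(m*N(0,\delta)\big)\le\operatorname{Ent}(m')+\mathcal W_2^2(m,m')/\delta.\tag{4.10}$$
The next proof freezes the volatility, as in Fournier and Printems (2010), but does so on every dyadic scale.

**Lemma 4.3.** For every plan and $u<1$, the $\mathcal G_u$-conditional law of $\zeta_1$ satisfies $\operatorname{Ent}\le C-\frac12\log(1-u)$. The constant $C$ depends only on $\underline\eta$ and $\overline\eta$.

*Proof.* All laws and expectations are conditional on $\mathcal G_u$. Put $\delta_k=2^{-k}(1-u)$, $u_k=1-\delta_k$ and $c=\underline\eta^2/4$. With $\mathsf N$ independent of the plan, let
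$$\begin{aligned}U_k&=\zeta_{u_k}+\sqrt{(s_{u_k}^2-c)\delta_k}\;\mathsf N,\\ U_k'&=\zeta_{u_k}+s_{u_k}(\beta_{u_{k+1}}-\beta_{u_k})+\sqrt{(s_{u_k}^2-2c)\delta_{k+1}}\;\mathsf N,\\ U_k''&=\zeta_{u_{k+1}}+\sqrt{(s_{u_{k+1}}^2-2c)\delta_{k+1}}\;\mathsf N.\end{aligned}$$
The variables $U_k$ and $U_k'$ have the same law. The law of $U_{k+1}$ is that of $U_k''$ convolved with $N(0,c\delta_{k+1})$. Since $s\mapsto\sqrt{s^2-2c}$ is $\sqrt2$-Lipschitz on $[\underline\eta,\overline\eta]$,
$$\mathbb E(U_k'-U_k'')^2\le3\delta_{k+1}\,\mathbb E(s_{u_{k+1}}-s_{u_k})^2 .$$
By (4.10),
$$\operatorname{Ent}(U_{k+1})\le\operatorname{Ent}(U_k)+\tfrac3c\,\mathbb E(s_{u_{k+1}}-s_{u_k})^2.$$
The last expectations sum to at most $\overline\eta^2$, because $s$ is a martingale. Finally, $U_0$ is normal with variance at least $3c(1-u)$, and $U_k\to\zeta_1$ in $L^2$. ∎

In particular, $\zeta_1$ has a density. By (4.2), $(v,\eta)$ is then a function of $(\zeta_1,\eta)$. The variance bound on $\zeta_1$ bounds $\operatorname{Ent}(\zeta_1)$ from below, and $\eta$ takes finitely many values. So the mutual information $I_u$ between $(v,\eta)$ and $\mathcal G_u$ is at most $C'-\frac12\log(1-u)$.

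The quantity $I_u$ is the entropy of the joint law relative to the product of its marginals. Under that product, $\beta$ is a Brownian motion in the enlarged filtration. Girsanov's theorem under finite entropy (Léonard, 2012; see Ankirchner, Dereich and Imkeller, 2006, for the link with enlargements) gives
$$\beta=b+\int\alpha\,du\ \text{ on }[0,1),\qquad \mathbb E\int_0^u\alpha^2\le2I_u.$$
By Cauchy–Schwarz, the integral of $|\alpha|$ over $[1-2^{1-k},1-2^{-k}]$ has $L^2$ norm $O(2^{-k/2}\sqrt k)$. These norms are summable. ∎

### 4.5. Proof of Theorem 2.1

#### 4.5.1. An upper bound for admissible strategies

In the setting of Section 4.3, with $\Theta$ solving (2.5), define
$$K_t(y,e)=y\xi_t+e\Theta_t-\int_0^tP\,d\xi-[P,\xi]_t .$$

**Lemma 4.4.** There is a nondecreasing process $L$ with $L_0=0$ such that, for all $y\in\mathbb R$ and $e\in\mathcal E$,
$$K_t(y,e)=y\xi_t+e\Theta_t-R(x_t)-L_t\le g_e^c(y)-L_t.$$

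*Proof.* Put $S_t=q^+_\vartheta(x_t)$, so that $q_r^+=r\Gamma S^2$. Since $\dot r=-\kappa^2/(2r)$, we have $D=\Gamma(S\kappa a-\frac12S^2\kappa^2)$. Lemma 4.2 gives $d[P,\xi]=\Gamma a^2dt$ and
$$dR(x_t)=P\,d\xi+d[P,\xi]-\tfrac12\Gamma(a-S\kappa)^2dt.$$
Take $dL=\frac12\Gamma(a-S\kappa)^2dt$. Then use $R(1,0,0)=0$ and $R\ge g_e(\xi)+e\vartheta$. ∎

Let $X$ be admissible for $\mathbf P^*$, and write $K=K(\tilde v,\eta)$. For any pricing rule,
$$\Pi=\int(\tilde v-P)\,dY-[P,Y]+[P,Z]-\int(\tilde v-P)\,dZ.\tag{4.11}$$
Here $dY=M\,d\xi+d[M,\xi]$. The Kunita–Watanabe inequality gives $d[P,Z]\le\Gamma a\eta\sigma\,dt=M\eta\,d\Theta$. So the first three terms of (4.11) are at most $\int M\,dK+[M,K]$. Integrating by parts and using Lemma 4.4,
$$\Pi_t\le M_t\,g_\eta^c(\tilde v)-\int_0^tK\,dM-\int_0^t(\tilde v-P)\,dZ.$$
Localization and Fatou's lemma give
$$\mathbb E[\Pi_T\mid\tilde v,\eta]\le M_0\,g_\eta^c(\tilde v),\qquad\mathbb E[\Pi_T]\le M_0V.\tag{4.12}$$

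#### 4.5.2. The rule along an optimal plan

Take any optimal plan. Apply Section 4.3 with $T=\kappa=1$ and $\xi=\zeta$, and mark the resulting $\mathcal G$-adapted processes with bars.

**Lemma 4.5.**

1. $\bar K_1(v,\eta)=g_\eta^c(v)$.
2. $\bar P_u=\mathbb E[v\mid\mathcal G_u]$ for $u<1$, and $\bar P_u\to v$ as $u\to1$.
3. Almost everywhere, $\bar\Gamma s^2$ equals a positive martingale $N$ on $[0,1)$ with mean $V$.

*Proof.* By Proposition 2.2, $\sup_u|\bar P_u|$ and $\sup_u\sqrt{1-u}\,\bar\Gamma_u$ have all moments. Hence
$$\bar K_u(v,\eta)=v\zeta_u-\int_0^u\bar P\,d\zeta+\int_0^u\bar\Gamma s(\eta-s)\tag{4.13}$$
extends to $u=1$. The increments of both integrals after time $u$ have zero $\mathcal G_u$-conditional mean. Thus $\mathbb E\bar K_1(v,\eta)=V=\mathbb Eg_\eta^c(v)$. Lemma 4.4 now gives (1) and $\bar L=0$.

Conditioning (1) on $\mathcal G_u$, and using (4.13) and $\bar L=0$, we find
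$$R(\bar x_u)=\mathbb E\big[v\zeta_1-g_\eta^c(v)+\eta\bar\Theta_u\mid\mathcal G_u\big].$$
By (4.4) and Fenchel's inequality, the affine function
$$x\mapsto\mathbb E\Big[v\Big(\xi+r\,\frac{\zeta_1-\zeta_u}{\sqrt{1-u}}\Big)-g_\eta^c(v)+\eta\vartheta\;\Big|\;\mathcal G_u\Big]$$
lies below $R$. By the previous identity it touches $R$ at $\bar x_u$. With $N_u=\mathbb E[v(\zeta_1-\zeta_u)\mid\mathcal G_u]/(1-u)$, it follows that
$$\big(\sqrt{1-u}\,N_u,\ \mathbb E[v\mid\mathcal G_u],\ s_u\big)\in\partial R(\bar x_u).$$
Hence $\bar P_u=\mathbb E[v\mid\mathcal G_u]$ and $N_u>0$.

Using this subgradient in Lemma 4.2(1) gives $\bar D=-N/2+\bar\Gamma s^2$. On the other hand, $\bar L=0$ gives $\bar D=\frac12\bar\Gamma s^2$. So $N=\bar\Gamma s^2$ almost everywhere, and $d[\bar P,\zeta]=N\,du$. By the definition of $N$, the process $(1-u)N_u+\int_0^uN$ is then a square-integrable martingale. Integration by parts proves (3).

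It remains to show that $v$ is $\mathcal G_{1-}$-measurable. Suppose not. Compress the plan to $[0,1-\varepsilon)$, which contributes $\sqrt{1-\varepsilon}\,V$ to (2.1). Then continue with a Brownian motion $\beta'$ independent of $\mathcal G_{1-}$, coupled so that $v$ is conditionally a nondecreasing function of $\beta'_\varepsilon$. On this last interval, use the filtration generated by $\mathcal G_{1-}$ and $\beta'$.

The integrand representing $v$ on the last interval is nonnegative. That interval therefore contributes at least $\underline\eta\,\mathbb E[v\beta'_\varepsilon]=c\sqrt\varepsilon$, with $c>0$ independent of $\varepsilon$. For small $\varepsilon$ this contradicts optimality. ∎

#### 4.5.3. Admissibility and optimality of $X^*$

The equations for $\Theta^n$ commute with the time change $A$. Along $X^*$ we therefore have $x_t=\bar x_{A_t}$ and $P_t^*=\bar P_{A_t}$. With $\bar M=M\circ A^{-1}$, formula (2.6) gives $\Pi_t=\int_0^{A_t}\bar M\,d\Xi$, where
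$$d\Xi=(v-\bar P)(s-\eta)\,db+\big((v-\bar P)s\alpha+\bar\Gamma s(\eta-s)\big)du=d\bar K(v,\eta)-\eta(v-\bar P)\,db .$$
The martingale part of $\Xi$ is square integrable. Its drift has integrable variation by Proposition 2.4.

The process $\bar M$ is independent of the plan, has an integrable maximum, and has constant mean $M_0$. The Burkholder–Davis–Gundy inequality gives $\mathbb E\sup_t|\Pi_t|<\infty$, and
$$\mathbb E[\Pi_T]=M_0\,\mathbb E[\Xi_1]=M_0V.$$
So $X^*$ is admissible and attains both bounds in (4.12).

#### 4.5.4. Rationality and the remaining properties

Let $\hat{\mathcal G}_t=(\mathcal G\vee\mathcal F_T^W)_{A_t}$, which contains $\mathcal F_t^m$. By Lemma 4.5 and optional sampling, $P^*_t$ and $s_t^*$ are the $\hat{\mathcal G}_t$-conditional means of $\tilde v$ and $\eta$. In this filtration $N^*=N_A$ is a martingale and $\hat B=\int\kappa^{-1}d\beta_A$ is a Brownian motion. Moreover, $dY^*=s^*\sigma\,d\hat B$.

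All four processes are $\mathcal F^m$-adapted. Indeed, $P^*$ is a functional of $(Y^*,W)$, and the right-continuous processes $s^*$ and $N^*$ can be read from $[Y^*]$ and $[P^*,Y^*]$. This proves rationality and part (2), and Lemma 4.5(2) completes part (1).

The continuous local martingale $P^*-\int\Gamma\,d\xi^*$ has zero quadratic variation, so it is constant. This gives the formula for $\Lambda$. Since $(s,n)\mapsto s^2/n$ is convex, Jensen's inequality gives
$$\mathbb E[1/\Lambda_{t'}\mid\hat{\mathcal G}_t]\ge M_{t'}(s_t^*)^2/N_t^*.$$
Conditioning on $\mathcal F_t^m$ proves (3). ∎

### 4.6. Proof of Theorem 2.2

#### 4.6.1. A lower bound against every pricing rule

Let $\mathbf P$ be any pricing rule, and use $X^*$ against it. The $\mathcal F$-martingale part of $Y^*$ is $\int(s^*/\eta)\,dZ$. Hence (4.11) becomes
$$\Pi=\tilde vY^*-\int P\,dY^*+\int\Big(\frac\eta{s^*}-1\Big)d[P,Y^*]-\int(\tilde v-P)\,dZ .$$
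Choose $\mathcal F^m$-stopping times $\tau_n<T$, increasing to $T$, that bound $P$, $\sigma$ and the variation of $[P,Y^*]$. The strategy $X^*$ stopped at $\tau_n$ has wealth $\Pi_{\cdot\wedge\tau_n}$ and is admissible.

At $\tau_n$ the last three terms have zero mean. For the integral against $[P,Y^*]$, this holds because $s^*$ is the $\mathcal F^m$-optional projection of $\eta$. The expected profit is therefore
$$\mathbb E[\tilde vY^*_{\tau_n}]=\mathbb E[P^*,Y^*]_{\tau_n}=\mathbb E\int_0^{\tau_n}MN^*\,dA\ \longrightarrow\ M_0V.$$
Every equilibrium profit is thus at least $M_0V$.

#### 4.6.2. An upper bound for every rational price

Let $(\mathbf P,X)$ be an equilibrium. By Stricker's theorem, $Y$ is an $\mathcal F^m$-semimartingale. The first two terms of (4.11) then equal $(\tilde v-P)Y+\int Y\,dP$.

Stop at $\mathcal F^m$-stopping times that bound $Y$, $P$ and $\sigma$. Every term of (4.11) other than $[P,Z]$ then contributes zero in total to the mean. Let $\theta^2$ be the density of the absolutely continuous part of $[P]$, with $\theta\ge0$. The Kunita–Watanabe inequality and Fatou's lemma give
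$$\mathbb E[\Pi_T]\le\mathbb E\int_0^T\eta\sigma\theta\,dt=M_0\,\mathbb E^{\mathbb Q}\int_0^T\eta\kappa\theta\,dt,\qquad\frac{d\mathbb Q}{d\mathbb P}=\frac{M_T}{M_0}.\tag{4.14}$$

We now realize the last expectation as the value of a plan. Future increments of $W$ are independent of $\mathcal F_t$, so $P_t=\mathbb E[\tilde v\mid\mathcal F_t^m\vee\mathcal F_T^W]$. This remains true under $\mathbb Q$, and $(\tilde v,\eta)$ still has law $\pi$.

Let $\mathcal G$ and $p$ be the time changes of this filtration and of $P$ by $A^{-1}$. The absolutely continuous part of $[p]$ has density $\bar\theta^2$, where $\bar\theta=(\theta/\kappa)\circ A^{-1}$. Choose a predictable version that vanishes on a set carrying the singular part. Adjoin an independent Brownian motion $\beta'$ and set
$$d\beta=\mathbf 1_{\{\bar\theta>0\}}\bar\theta^{-1}dp+\mathbf 1_{\{\bar\theta=0\}}d\beta'.$$
By Lévy's theorem this defines a plan, and $d[p,\beta]=\bar\theta\,du$. Therefore
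$$\mathbb E^{\mathbb Q}\int_0^T\eta\kappa\theta\,dt=\mathbb E^{\mathbb Q}\int_0^1s\bar\theta\,du=\mathbb E^{\mathbb Q}[\tilde v\zeta_1]\le V.\tag{4.15}$$
The equilibrium profit is thus exactly $M_0V$.

#### 4.6.3. The strict gain and infinite variation

Let $\eta$ be nonconstant and independent of $\tilde v$. Consider the plan in which $\eta$ is $\mathcal G_0$-measurable and $v=h(\beta_1)$. Its value is $V_0$. Suppose it is optimal.

By Lemma 4.5, $\bar P_u=\mathbb E[h(\beta_1)\mid\beta_u]$. Also $\bar\Theta=[\bar P,\beta]$, so both processes depend on $\beta$ alone. Put $I=\int_0^1\beta\,d\bar P$. Since $\zeta=\eta\beta$, integration by parts gives
$$\bar K_1(v,e)=\eta I+e\bar\Theta_1 .$$
The level $\eta$ is independent of $\beta$. So Lemmas 4.4 and 4.5(1) give, for almost every path of $\beta$ and all $e,e'\in\mathcal E$,
$$e'I+e\bar\Theta_1\le g_e^c(v)=eI+e\bar\Theta_1 .$$
Taking two distinct levels in both orders yields $I=0$. But $\mathbb E[I^2]=\mathbb E\int_0^1\beta^2\,d[\bar P]>0$, because $v$ is not constant. Hence the plan is not optimal, and $V>V_0$.

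Finally, suppose that in some equilibrium $[X]$ vanishes almost surely on a right neighbourhood of $0$, which may be random. Then
$$\eta^2=\lim_{t\downarrow0}\frac{[Y]_t}{\int_0^t\sigma_u^2\,du}$$
is $\mathcal F_0^m$-measurable. In the plan of (4.15) we get $\zeta_1=\eta\beta_1$. Given $\eta$, the variable $\beta_1$ is standard normal and $\tilde v$ has its prior law. The monotone coupling maximizes their covariance, so $\mathbb E^{\mathbb Q}[\tilde v\zeta_1]\le V_0$. By (4.14), the equilibrium profit is at most $M_0V_0<M_0V$, a contradiction. ∎
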